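# MAP Estimation of Higher-Order MRFs via Hierarchical Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study MAP estimation for random fields whose clique potentials are diversities, the higher-order analogue of metrics. When all cliques are pairs, an $r$-HST over the labels admits a constant-factor approximation. We show that for cliques of size up to $M$ the corresponding factor is $\exp(\Theta(\sqrt{\log M\log\log M}))$. A polynomial-time algorithm attains this factor, the standard linear programming (LP) relaxation has a matching integrality gap, and the factor is optimal under the Unique Games Conjecture. A factor of $\exp(\Omega(\sqrt{\log M}))$ is necessary unless NP has quasi-polynomial algorithms, even when only one clique is larger than a pair. We then give an explicit parameter that determines, under the same conjecture, the approximability of every diversity on $H$ labels up to a factor of $M^{o(1)}\log H$.

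## 1 Introduction

Pairwise Markov random fields (MRFs) can ask two neighboring variables to take similar labels. Many applications need a stronger prior, for instance that a whole image segment should use only a few, similar labels. Such a prior is a potential on a large clique, and it is natural to ask how the accuracy of efficient MAP estimation depends on the clique size.

Kumar and Koller [21] treat the pairwise problem in two steps. They approximate the label distance by a mixture of *$r$-hierarchically well-separated trees* ($r$-HSTs), losing $O(\log H)$ for a metric on $H$ labels. They then solve each tree problem within a constant factor by fusing labelings from the leaves upwards. They close by asking whether the approach extends to higher-order potentials, and whether other hierarchical distances should be used. The known extension [7] has a guarantee that is at least linear in the smaller of $H$ and the clique size $M$.

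We determine how far the approach can go. Let

$$\Lambda(M)=\exp\sqrt{\ln M\,\ln\ln M}\qquad(M\ge16),$$

and $\Lambda(M)=\Lambda(16)$ for smaller $M$. This function grows faster than every power of $\log M$ and slower than every power of $M$. Our results are as follows.

- **Trees.** The higher-order $r$-HST problem has a $\Lambda(M)^{O(1)}$-approximation (Theorem 4.4). In contrast, bottom-up fusion loses $\Omega(\sqrt M)$, however well each fusion is solved (Proposition 4.1).
- **Optimality.** The standard LP has gap $\Lambda(M)^{\Omega(1)}$ on trees, and this factor is necessary under the Unique Games Conjecture (Theorems 6.2 and 6.5). Without the conjecture we prove hardness $\exp(\Omega(\sqrt{\log M}))$ (Theorem 6.3).
- **Every diversity.** We define a *packing ratio* $\sigma$ for each diversity. A mixture of $r$-HSTs gives the factor $\sigma\,\Lambda(M)^{O(1)}\log H$ (Theorem 5.2). Under the conjecture, no algorithm beats $\sigma$ on that same diversity (Theorem 6.5).

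## 2 Related Work

Previous methods are based either on moves or on rounding. Among move making methods, $\alpha$-expansion [2] was extended to the $P^n$ Potts model in [19]. Dokania and Kumar [7] introduced the problem studied here under the name *parsimonious labeling*. By extending [21], they obtained $O(\min\{M,H\}\log H)$ for diameter potentials, and a further factor of $H$ for general diversities. Replacing each clique by a star of pairs gives $O(M\log H)$. Delong *et al.* [6] apply hierarchical fusion to energies that combine hierarchical pairwise terms with hierarchical label costs. For pairwise models, moves match a large class of rounding procedures [20].

Among rounding methods, Kleinberg and Tardos [18] obtained a constant factor for pairwise $r$-HST labeling. The resulting $O(\log H)$ bound for metrics is optimal under the Unique Games Conjecture [14, 23]. Chekuri and Ene [5] treat higher-order costs that are sums over individual labels, which corresponds to a tree of depth one. A single clique on a tree gives the group Steiner problem, whose approximability is polylogarithmic [11, 12]. Our lower bounds show that the pairwise problem and the group Steiner problem are much harder together than either is alone.

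Our algorithm applies exponential clocks [4] level by level, as in [22]. The new part is its analysis on large cliques. The passage from integrality gaps to hardness follows [9, 23], and the lower bound $\sigma$ adapts the Sperner instance of [8, 24].

## 3 Preliminaries

Let $\mathcal V$ be a set of variables, $\mathcal L$ a set of $H$ labels, and $\mathcal C$ a family of subsets of $\mathcal V$, called cliques, of size at most $M$. A labeling $f:\mathcal V\to\mathcal L$ has energy

$$Q(f)=\sum_{a\in\mathcal V}\theta_a(f(a))+\sum_{c\in\mathcal C}w_c\,\delta(f(c)),\tag{1}$$

where $\theta_a\ge0$, $w_c\ge0$, and $f(c)$ is the set of labels used in $c$. We allow $\theta_a(i)=\infty$, which a large finite value can replace. When all unary potentials are $0$ or $\infty$, the labels of cost $0$ form the *list* of a variable. A labeling that respects the lists is *feasible*.

The function $\delta\ge0$ is a *diversity* [3]: $\delta(S)=0$ exactly when $|S|\le1$, and

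$$\delta(A\cup B)\le\delta(A\cup C)+\delta(B\cup C)\quad\text{whenever }C\ne\emptyset.$$

It follows that $\delta$ is monotone and that $d(i,j)=\delta(\{i,j\})$ is a metric. Moreover $\delta(S)\le\mathrm{MST}_d(S)$, the length of a minimum spanning tree of $S$. For $M=2$, minimizing (1) is metric labeling.

The *standard LP* chooses a distribution $x_a$ over labels for each variable, and a distribution over the labelings of each clique with marginals $x_a$. It minimizes the expected energy. The *gap* of an instance is its minimum energy divided by its LP value.

We write $\log$ for the binary logarithm and $\mathrm{Ent}$ for entropy in bits.

## 4 The $r$-HST Diversity Labeling Problem

We first define the tree problem and explain why fusion does not solve it. We then describe and analyze the rounding algorithm.

### 4.1 The $r$-HST Diversity

An $r$-HST [1] is a rooted tree whose leaves are the labels. The edges from a node to its children have equal length, and lengths shrink by a factor of at least $r$ at each step away from the root. We take $r\ge2$. The *tree diversity* $\delta_T(S)$ is the length of the smallest subtree of $T$ connecting $S$. Its metric is the tree metric $d_T$, and

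$$\tfrac12\mathrm{MST}_{d_T}(S)\le\delta_T(S)\le\mathrm{MST}_{d_T}(S).\tag{2}$$

Call an $r$-HST *leveled* if all its leaves have the same depth and lengths shrink by exactly $r$. Nodes with one child are allowed. For every 2-HST $T$ and integer $r\ge2$, there is a leveled $r$-HST $T'$ of polynomial size with

$$\tfrac14\delta_T\le\delta_{T'}\le4r\,\delta_T.\tag{3}$$

To see this, let $\nu(i,j)$ be the length of the edges leaving the lowest common ancestor of $i$ and $j$. Then $\nu$ is an ultrametric with $2\nu\le d_T\le4\nu$. Round its values up to powers of $r$, and let $T'$ be the leveled tree of the result. We get $d_T/2\le d_{T'}\le2r\,d_T$, and (2) gives (3).

### 4.2 The Limits of Fusion

A *fusion algorithm* computes one labeling $f^p$ for each node $p$ of the tree, using only the instance restricted to the labels below $p$. At an internal node, each variable receives one of the labels offered to it by the children. This is the architecture of [21]. The following example is modeled on lower bounds for universal set cover [13].

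**Proposition 4.1:** Every fusion algorithm, even a randomized one, has worst-case ratio $\Omega(\sqrt M)$ for tree diversities.

*Proof.* The variables are the $M=t^2$ points of an affine plane of prime order $t$. They form one clique of weight one. The root has two children at distance $2$: a leaf $l_0$ and a node $p$. The children of $p$, at distance $1$, are the $t^2+t$ lines. Choose a line $\ell$ uniformly at random. Each point may take any line through it, and points off $\ell$ may also take $l_0$. Using only $\ell$ and $l_0$ costs $5$.

The labeling $f^p$ is independent of $\ell$, so on average it assigns $\ell$ to fewer than one point. The points of $\ell$ must keep their labels from $f^p$, and those not assigned $\ell$ have distinct labels. The expected energy is therefore at least $t-2$. ∎

### 4.3 The Rounding Algorithm

Assume $M\ge16$, and set

$$h=\left\lceil\sqrt{\ln M/\ln\ln M}\right\rceil,\qquad r=\lceil M^{1/h}\rceil,\qquad K=4(12\ln^2M)^h.$$

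Both $r$ and $K$ are $\Lambda(M)^{O(1)}$. We work on the leveled $r$-HST $T'$, and write $e_p$ for the length of the edge above a non-root node $p$.

For a distribution $x_a$, let $x_a(p)$ be its mass on the leaves below $p$. For a fixed clique $c$, define

$$u_p=\max_{a\in c}x_a(p),\qquad l_p=\min_{a\in c}x_a(p),\qquad \Delta_p=u_p-l_p,\qquad \Phi_c(x)=\sum_pe_p\Delta_p.$$

When $x$ is a labeling, $\Phi_c(x)$ is the diversity $\delta_{T'}$ of the labels in $c$. The algorithm has three steps.

- Minimize $\sum_{a,i}\theta_a(i)x_a(i)+40hK^2\sum_cw_c\Phi_c(x)$. This is an LP of polynomial size.
- Give each non-root node $q$ an independent exponential clock $Z_q$ of mean one.
- Let each variable $a$ walk from the root to a leaf, always moving to the child $q$ that minimizes $Z_q/x_a(q)$. The leaf reached is $f(a)$.

Division by zero gives $\infty$. Recall that the minimum of independent exponential variables is exponential with the summed rate. Each variable attains the minimum with probability proportional to its rate, independently of the value of the minimum. In particular, $a$ visits $p$ with probability $x_a(p)$, so the expected unary cost is preserved.

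It remains to bound the cost of a fixed clique $c$. Call a node $p$ *balanced* if $l_p\ge u_p/2>0$. Let $\mathcal B(q)$ consist of $q$ and its descendants fewer than $h$ levels below it, and put

$$U(q)=\sum_{s\in\mathcal B(q)}e_su_s,\qquad G(q)=\sum_{s\in\mathcal B(q)}e_s\Delta_s.$$

On any one level below $q$, the values $l_s$ sum to at most $l_q$. Also, each node lies in at most $h$ of the sets $\mathcal B(q)$. Hence

$$U(q)\le2e_ql_q+G(q),\qquad\sum_qG(q)\le h\,\Phi_c(x).\tag{4}$$

Let $W(q)$ be the total length of the edges, among the edge above $q$ and all edges below $q$, that at least one variable of $c$ traverses. The first lemma shows that the $M$ walks overlap heavily.

**Lemma 4.2:** Start all variables of $c$ at a balanced node $p$. For each child $q$ of $p$,

$$\Pr[q\text{ is visited}]\le K\,u_q/u_p,\qquad \mathbb E\,W(q)\le K\,U(q)/u_p.$$

*Proof.* Call $a$ *light* at $s$ if $x_a(s)<u_s/M$. Since $x_a(p)\ge u_p/2$, the expected number of variables that visit $s$ and are light there is at most $2u_s/u_p$. Each of them traverses length at most $2e_s$ from the edge above $s$ onwards. Summed over $s\in\mathcal B(q)$, these parts of the walks have expected length at most $4U(q)/u_p$.

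Now fix $s\in\mathcal B(q)$ with $u_s>0$, and let $p=q_0,q_1,\dots,q_k=s$ be the path to it, so that $k\le h$. Let $A$ be the set of variables that are light at none of $q_1,\dots,q_k$. Put $y_i=u_{q_i}/u_p$. For $a\in A$,

$$\pi_i^a:=x_a(q_i)/x_a(p)\in[y_i/M,\;2y_i]\qquad(0\le i\le k).$$

Conditioned on $a$ reaching $s$, the quantities $E_i^a=Z_{q_i}\pi^a_{i-1}/\pi^a_i$ are independent exponentials of mean one. The conditional probability that one of them falls outside $[M^{-2},2\ln M]$ is at most $2k/M^2\le2/M$. So the probability that some $a\in A$ reaches $s$ with such an exceptional value is at most $M\cdot2y_k\cdot2/M=4y_k$.

If some $a\in A$ reaches $s$ with no exceptional value, then

$$\prod_{i=1}^kZ_{q_i}\le2y_k(2\ln M)^k,\qquad Z_{q_i}\in\frac{y_i}{y_{i-1}}\Big[\frac1{2M^3},\;4M\ln M\Big]\quad(1\le i\le k).\tag{5}$$

The event (5) does not depend on $a$, so no union bound over $A$ is needed. Exponential densities are at most one, and the endpoints of each interval in (5) have ratio at most $M^6$. Integrate first over $Z_{q_k}$ and then over the other clocks. This bounds the probability of (5) by

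$$2y_k(2\ln M)^k(6\ln M)^{k-1}.$$

Adding $4y_k$, the probability that a member of $A$ visits $s$ is at most $(12\ln^2M)^ky_k\le(K/4)\,u_s/u_p$.

Taking $s=q$ and adding the light variables proves the first claim. Summing over $s$ shows that the traversed edges above nodes of $\mathcal B(q)$ have expected length at most $(K/4+4)U(q)/u_p$. The deeper traversed edges have total length at most $2Me_qr^{-h}\le2e_q$, and there are none unless $q$ is visited. They therefore increase the total by a factor of at most three. Since $3(K/4+4)\le K$, the second claim follows. ∎

Lemma 4.2 is stated in terms of $u$, whereas the LP pays only for $\Delta$. The next lemma handles cliques whose variables nearly agree. For walks started at $p$, let $X_q$ be the event that some but not all variables of $c$ choose the child $q$.

**Lemma 4.3:** If $p$ is balanced, then $\sum_q\Pr[X_q]\le3K\sum_q\Delta_q/u_p$, where both sums range over the children of $p$.

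*Proof.* Write $\bar u=\sum_qu_q$, $\bar l=\sum_ql_q$ and $\bar\Delta=\bar u-\bar l$. Then $\bar l\le u_p\le\bar u$. If $\bar\Delta\ge u_p/2$, then $\bar u\le3\bar\Delta$, and Lemma 4.2 gives the claim.

Otherwise $\bar l\ge u_p/2$. If some variable chooses $q$, then $Z_q/u_q\le Z_{q'}/l_{q'}$ for every sibling $q'$. This has probability at most $u_q/\bar l$. If $Z_q/l_q<Z_{q'}/u_{q'}$ for every sibling $q'$, then all variables choose $q$. This has probability at least $l_q/\bar u$. Consequently

$$\sum_q\Pr[X_q]\le\bar u/\bar l-\bar l/\bar u\le2\bar\Delta/\bar l\le4\bar\Delta/u_p.\qquad∎$$

**Theorem 4.4:** For every 2-HST $T$, the algorithm returns a labeling $f$ such that, for every labeling $g$,

$$\mathbb E\,Q(f)\le\sum_a\theta_a(g(a))+\Lambda(M)^{O(1)}\sum_cw_c\,\delta_T(g(c)).$$

The gap of the standard LP is also at most $\Lambda(M)^{O(1)}$. Neither bound depends on $H$ or on the depth of $T$.

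*Proof.* Fix a clique $c$. Let $A_p$ be the event that all its variables visit $p$. This event has probability at most $u_p$ and is independent of the clocks strictly below $p$.

Call a child $q$ of $p$ *critical* if $p$ is balanced, $A_p$ holds, and either $q$ is unbalanced or $X_q$ holds. Follow the variables down from the root for as long as they all move to the same balanced child. If they reach a leaf, the clique costs nothing. Otherwise they stop at a node all of whose visited children are critical. Thus

$$\delta_{T'}(f(c))\le\sum_{q\text{ critical}}W(q).$$

Let $q$ be a child of a balanced node $p$. If $q$ is unbalanced, then $l_q\le\Delta_q$. By Lemma 4.2 and (4), its expected contribution is at most $K\,U(q)\le3K\,G(q)$.

If $q$ is balanced, it is critical with probability at most $u_p\Pr[X_q]\le Ku_q$. This event is independent of the clocks strictly below $q$. Starting *all* the variables at $q$ can only increase $W(q)$. Apply Lemma 4.2 and (4) to the children $s$ of $q$. The conditional expectation of $W(q)$ is then at most

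$$e_q+\frac K{u_q}\sum_sU(s)\le2Ke_q+\frac K{u_q}\sum_sG(s).$$

So $q$ contributes at most $2Ke_qu_p\Pr[X_q]+K^2\sum_sG(s)$.

Now sum over all $q$, using (4), Lemma 4.3, and the fact that siblings have equal edge lengths. We obtain

$$\mathbb E\,\delta_{T'}(f(c))\le(3Kh+6K^2+K^2h)\,\Phi_c(x)\le10hK^2\,\Phi_c(x).$$

By (3), $\mathbb E\,Q(f)$ is at most the optimum of the LP solved by the algorithm.

Finally, take any solution $x'$ of the standard LP, for example the one given by $g$. Under its distribution for $c$, the probability that some but not all labels lie below $p$ is at least $\Delta_p$. Hence $\Phi_c(x')\le\mathbb E\,\delta_{T'}\le4r\,\mathbb E\,\delta_T$. Both claims follow, with the factor $160\,rhK^2=\Lambda(M)^{O(1)}$. ∎

## 5 The Diversity Labeling Problem

We now pass from trees to an arbitrary diversity. Up to logarithmic factors, the loss in this step is measured by a single parameter.

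### 5.1 The Packing Ratio

Let $\mathrm{sep}(S)$ be the smallest distance between two distinct labels of $S$. The *packing ratio* of $\delta$ is

$$\sigma=\max_{2\le|S|\le M}\frac{(|S|-1)\,\mathrm{sep}(S)}{\delta(S)}.$$

It is large when many well-separated labels can share a clique cheaply. Table 1 gives examples.

| Diversity $\delta(S)$ | $\sigma$ |
|---|---|
| Tree diversity, or Steiner tree length in any metric | between $1$ and $2$ |
| Diameter, labels on a line | $1$ |
| Diameter, labels on a square grid of displacements | $\Theta(\sqrt m)$ |
| $(\lvert S\rvert-1)^\alpha$ with $0<\alpha\le1$ | $(m-1)^{1-\alpha}$ |
| $P^n$ Potts | $m-1$ |

Table 1: *Packing ratios, with $m=\min\{M,H\}$.*

**Lemma 5.1:** If $|S|\le M$, then $\mathrm{MST}_d(S)\le(1+\ln M)\,\sigma\,\delta(S)$.

*Proof.* Order $S$ by repeatedly taking the label farthest from those already taken. Let $\rho_j$ be the distance from the $j$-th label to its predecessors. The $\rho_j$ do not increase, so the first $j$ labels have separation at least $\rho_j$. By monotonicity of $\delta$, we get $(j-1)\rho_j\le\sigma\delta(S)$. Joining each label to its nearest predecessor gives a spanning tree of length $\sum_{j\ge2}\rho_j$, and the claim follows. ∎

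### 5.2 Approximating Diversity Labeling

By [10], one can sample in polynomial time a 2-HST $T$ with $d\le d_T$ and $\mathbb E\,d_T\le O(\log H)\,d$. We sample such a tree and run the algorithm of § 4.3 with clique weights $2w_c$. Only the values of $\delta$ on pairs are needed.

**Theorem 5.2:** For every diversity, this algorithm has expected approximation ratio $\sigma\,\Lambda(M)^{O(1)}\log H$.

*Proof.* By (2), $\delta(S)\le\mathrm{MST}_d(S)\le2\delta_T(S)$, so the tree energy dominates the true energy. For a fixed set $S$ of at most $M$ labels, (2) and Lemma 5.1 give

$$\mathbb E\,\delta_T(S)\le O(\log H)\,\mathrm{MST}_d(S)\le O(\sigma\log H\log M)\,\delta(S).$$

Apply Theorem 4.4 with $g$ an optimal labeling, and average over $T$. ∎

## 6 Lower Bounds

The algorithm chooses each level of a label without looking at the finer levels. Pairwise terms can force almost all variables to behave in this way. The losses at different levels then multiply.

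### 6.1 Forcing Level-by-Level Decisions

Let the labels be the strings of length $n$ over an alphabet of size $D$, so $H=D^n$. Let $T$ be their prefix tree, with edges of length $r^{n-j}$ into depth $j$, where $r\ge2$.

The variables are the possible values of a random sequence $a=(a_1,\dots,a_n)$. Each entry $a_j$ specifies a nonempty set $A(a_j)$ of symbols, and the list of $a$ is $A(a_1)\times\dots\times A(a_n)$. Let $a^{(j)}$ be obtained by keeping $a_1,\dots,a_j$ and resampling the other entries from their conditional distribution. For a parameter $B\ge1$, define

$$Q(f)=\frac{\delta_T(f(\mathcal V))}B+\sum_{j=1}^{n-1}\frac{\mathbb E\,d_T\big(f(a),f(a^{(j)})\big)}{r^{\,n-j-1}}.\tag{6}$$

This energy has the form (1), with one global clique and otherwise only pairs. Two labels that share their first $j$ symbols are at distance at most $4r^{n-j-1}$. Two labels that differ in their $j$-th symbol are at distance at least $2r^{n-j}$.

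Call a labeling $g$ *causal* if, for each $j$, its $j$-th symbol $g_j(a)$ depends only on $a_1,\dots,a_j$. For such a labeling, the chain rule gives

$$\mathrm{Ent}(g(a))\ge\sum_{j=1}^n\mathrm{Ent}\big(g_j(a)\mid a_1,\dots,a_{j-1}\big).\tag{7}$$

**Lemma 6.1:** Suppose that every feasible causal labeling has $\mathrm{Ent}(g(a))\ge\log(\Gamma B)$, where $\Gamma\ge8$. Then every feasible labeling has $Q(f)\ge\min\{\Gamma/4,\;2r/\log H\}$.

*Proof.* Let $\eta_j=\Pr[f_j(a)\ne f_j(a^{(j)})]$ and $\eta=\sum_{j<n}\eta_j$. The pairwise terms give $Q(f)\ge2r\eta$, so we may assume $\eta\le1/\log H$.

Let $g_j(a)$ be a most likely value of $f_j(a)$ given $a_1,\dots,a_j$. Then $g$ is feasible and causal, and $g_n=f_n$. Every probability vector satisfies $1-\max_i\mu_i\le1-\sum_i\mu_i^2$. Hence $\Pr[g_j(a)\ne f_j(a)]\le\eta_j$ for $j<n$, and $\Pr[g(a)\ne f(a)]\le\eta$. By Fano's inequality,

$$\log(\Gamma B)\le\mathrm{Ent}(f(a))+1+\eta\log H\le\log|f(\mathcal V)|+2.$$

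So $f$ uses at least $\Gamma B/4\ge2$ labels. Each contributes its own unit edge to $\delta_T(f(\mathcal V))$, and therefore $Q(f)\ge\Gamma/4$. ∎

### 6.2 The Integrality Gap

We apply Lemma 6.1 to dyadic rectangles of equal area. A single small point set meets all of them, but choosing the first coordinate before seeing the second interval requires many more points.

**Theorem 6.2:** For all large $M$, there is a tree instance with at most $M$ variables and at most $M$ labels whose gap is $\Lambda(M)^{\Omega(1)}$. Its unary potentials are $0$ or $\infty$.

*Proof.* Let $h$ now be a large integer, and let $r$ be the smallest power of two that is at least $h^{2h}$. Put

$$L=8h-1,\qquad D=2r\,2^L,\qquad n=2h,\qquad b=D^2/2^L,\qquad B=b^h.$$

The alphabet is $\{0,\dots,D-1\}$. To sample a *block* $(I,J)$, choose $k$ uniformly from $\{0,\dots,L\}$. Then choose independent uniform dyadic intervals $I$ and $J$ of lengths $2^k$ and $2^{L-k}$. Let $a=(I_1,J_1,\dots,I_h,J_h)$ consist of $h$ independent blocks, each interval being its own set of allowed symbols. There are $((L+1)b)^h\le D^n=H$ variables.

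*The LP value.* Give each variable the uniform distribution on its list. For a pair of variables, couple the symbols identically along their common prefix. Each pairwise term of (6) is then at most $4$.

For the global clique we use the classical Hammersley point set. For an $L$-bit string $t$, let $P_t$ consist of the pairs $(y,z)$ for which the reversed last $L$ bits of $y$, XORed with the last $L$ bits of $z$, equal $t$. Then $|P_t|=b$. Within a rectangle $I\times J$, the $k$ free bits of $y$ and the $L-k$ free bits of $z$ control complementary bits of $t$. So the rectangle contains exactly one point of each $P_t$, and that point is uniform when $t$ is uniform.

Choose $t_1,\dots,t_h$ independently and uniformly. In block $i$, let every variable take its point of $P_{t_i}$. This distribution has the required marginals. It uses at most $b^i$ nodes at depth $2i$ and at most $b^iD$ nodes at depth $2i+1$. These bounds grow by a factor of at least $2r$ per level, so the diversity is at most $2B$. The LP value is therefore at most $4n=8h$.

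*The minimum energy.* Let $g$ be feasible and causal, and condition on all blocks before a given block $(I,J)$. The first symbol of this block is a function $y=F(I)\in I$. Let $2^{\kappa(y)}$ be the length of the longest interval that $F$ maps to $y$. At most one interval of each length contains $y$, so

$$\Pr[F(I)=y]\le\frac{2^{\kappa(y)+1}}{(L+1)D}.$$

At most $2D/2^{k+s}$ symbols have $\kappa\ge k+s$. Given $k$, each symbol has probability at most $2^k/D$. Hence $\Pr[\kappa(F(I))\ge k+s\mid k]\le2^{1-s}$, and summing over $s\ge1$ gives $\mathbb E\,\kappa(F(I))\le\mathbb E\,k+2$. It follows that

$$\mathrm{Ent}(F(I))\ge\log\big((L+1)D\big)-\mathbb E\,k-3.$$

Given $I$, the second symbol determines $J$. Its conditional entropy is thus at least $\log D-L+\mathbb E\,k$. Together the two symbols contribute at least $\log(b(L+1)/8)=\log(bh)$ to (7).

Lemma 6.1 now applies with $\Gamma=h^h$. Since $\log H=\Theta(h^2\log h)$, the minimum energy is at least $h^h/4$ for large $h$. The gap is at least

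$$h^{h-1}/32=\exp\big(\Omega(\sqrt{\log H\log\log H})\big).$$

Take the largest $h$ for which $H\le M$. ∎

### 6.3 Hardness of Approximation

The same lemma amplifies a constant hardness gap. We use the following theorem of Petrank [26]. There is an $\varepsilon>0$ such that, for 3-dimensional matching on $3t$ elements, it is NP-hard to distinguish instances with a perfect matching from those in which every matching has at most $(1-\varepsilon)t$ triples.

**Theorem 6.3:** There is a $c>0$ such that a polynomial-time $2^{c\sqrt{\log(HM)}}$-approximation for tree diversities would give a quasi-polynomial algorithm for every problem in NP. This holds even if all cliques but one are pairs. If the approximation algorithm is randomized, so is the resulting algorithm.

*Proof.* We may assume that every element lies in some triple. Let the alphabet be the set of triples, so $D\le t^3$. Put $n=\lfloor\log t\rfloor-1$, $r=2^n\le t/2$ and $B=t^n$. Let $a_1,\dots,a_n$ be independent uniform elements, and let $A(a_j)$ be the set of triples containing $a_j$. The instance (6) has size $t^{O(\log t)}$, and $\log(HM)=O(n^2)$.

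Suppose that a perfect matching exists. Let $g_j(a)$ be its triple containing $a_j$. This causal labeling uses $t^j$ nodes at depth $j$, so its diversity is at most $2B$. Its energy is at most $4n$.

Suppose instead that every matching has at most $(1-\varepsilon)t$ triples. Let $F$ map each element to a triple containing it. The triples chosen by all three of their elements form a matching. So at least an $\varepsilon$ fraction of the elements choose a triple that is chosen at most twice. The image of a uniform element under $F$ therefore has entropy at least

$$\log t+\varepsilon\log(3/2)\ge\log t+\varepsilon/2.$$

By (7), Lemma 6.1 applies with $\Gamma=2^{\varepsilon n/2}$ for large $t$, and every labeling has energy $2^{\Omega(n)}$. The ratio between the two cases is $2^{\Omega(n)}=2^{\Omega(\sqrt{\log(HM)})}$. ∎

The proof is unchanged if the global clique also pays for the path to the root. Theorem 6.3 therefore covers $r$-HST pairwise terms combined with a fixed cost for each subtree of labels used, the type of energy considered in [6].

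### 6.4 From Gaps to Hardness

A unique game is a left-regular bipartite graph with a permutation $\pi_{uv}$ of $\{1,\dots,R\}$ on each edge. An assignment $\lambda$ satisfies the edge $uv$ if $\lambda(u)=\pi_{uv}(\lambda(v))$. The Unique Games Conjecture [15] states that for every $\varepsilon>0$ and suitable $R$, it is NP-hard to distinguish games of value at least $1-\varepsilon$ from games of value at most $\varepsilon$.

The next lemma follows the reductions of [9, 23]. We include the argument because the general theorem of [9] requires a Potts pairwise term, which a fixed diversity need not supply.

**Lemma 6.4:** Fix a diversity, $M\ge2$, and an instance with $0/\infty$ unary potentials, LP value $Q_{\rm LP}$ and minimum energy $Q^*$. Under the Unique Games Conjecture, for every $\eta>0$ it is NP-hard to distinguish minimum energy at most $Q_{\rm LP}+\eta$ from at least $Q^*-\eta$, for the same diversity and $M$.

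*Proof.* Fix an optimal LP solution, and let $S_a$ be the support of $x_a$. Implied constants below depend only on the fixed instance. For each right vertex $v$ of the game, each $a\in\mathcal V$ and each $z\in S_a^R$, create a variable $(v,a,z)$ with list $S_a$.

For a large integer $k$, put $\rho=\cos(\pi/2k)$. We add two kinds of terms. Each is averaged over a uniform left vertex $u$ and the random choices described.

- For each clique $c$, with weight $w_c$: draw $R$ independent labelings of $c$ from its LP distribution, giving strings $(z_a)_{a\in c}$. Choose independent neighbors $v_a$ of $u$, and form the clique $\{(v_a,a,z_a\circ\pi_{uv_a}):a\in c\}$.
- For each $a$, with weight $k^{3/2}$: draw $z\sim x_a^R$, and obtain $z'$ by resampling each coordinate with probability $1-\rho$. Choose independent neighbors $v,v'$ of $u$, and form the pair $(v,a,z\circ\pi_{uv})$, $(v',a,z'\circ\pi_{uv'})$.

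Suppose that $\lambda$ has value at least $1-\varepsilon$. Since $1-\rho=O(k^{-2})$, the labeling $(v,a,z)\mapsto z_{\lambda(v)}$ has energy at most $Q_{\rm LP}+O(k^{-1/2}+k^{3/2}\varepsilon)$.

Now suppose that the game has value at most $\varepsilon$, and that $f$ has energy at most $Q^*$. Define

$$F_{u,a,i}(z)=\Pr_v[f(v,a,z\circ\pi_{uv})=i],\qquad\mu_{u,a,i}=\mathbb E_zF_{u,a,i}(z).$$

We use two standard facts. The first is the Majority is Stablest theorem for finite probability spaces [25]. For every $\gamma>0$, if a $[0,1]$-valued function $F$ of mean $\mu$ has sufficiently small low-degree influences, then

$$\mathbb E[F(z)F(z')]\le\Pr[Y\le\tau,\,Y'\le\tau]+\gamma.$$

Here $Y,Y'$ are $\rho$-correlated standard Gaussians and $\Pr[Y\le\tau]=\mu$. The second is influence decoding [16]: if $\varepsilon$ is small enough, then for all but a $\gamma$ fraction of the vertices $u$, all the functions $F_{u,a,i}$ have such small influences.

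As in [17], rotate one Gaussian into an independent one in $k$ equal steps. A union bound over the steps gives $\Pr[Y\le\tau<Y']\ge\mu(1-\mu)/k$. Given $u$, the pair for $a$ receives different labels with probability

$$\sum_i\big(\mu_{u,a,i}-\mathbb E[F_{u,a,i}(z)F_{u,a,i}(z')]\big).$$

Since the pairs have weight $k^{3/2}$ and the energy is at most $Q^*$, we obtain

$$\mathbb E_u\sum_{a,i}\mu_{u,a,i}(1-\mu_{u,a,i})=O(k^{-1/2}+k\gamma).$$

Let $g_u(a)$ maximize $\mu_{u,a,i}$ over $i$. Then $g_u$ is a feasible labeling of the fixed instance. A clique of the first kind agrees with $g_u$ except with probability $O(k^{-1/2}+k\gamma)$. So the energy of $f$ is at least $Q^*-O(k^{-1/2}+k\gamma)$. Choosing $k$, then $\gamma$, then $\varepsilon$ completes the proof. ∎

**Theorem 6.5:** Under the Unique Games Conjecture, the following tasks are NP-hard.

(i) Approximating tree diversity labeling within $\Lambda(M)^c$, for an absolute constant $c>0$ and any large fixed $M$, even with $H\le M$.

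(ii) Approximating diversity labeling within any fixed factor below $\sigma$, for any fixed diversity and $M$ with $\sigma>1$.

*Proof.* Part (i) follows from Theorem 6.2 and Lemma 6.4.

For (ii), let $S$ attain $\sigma$, and put $k=|S|$. We use the instance of [8] and the counting argument of [24]. The variables are the vectors $a\in\mathbb Z_{\ge0}^S$ with sum $t$, and the list of $a$ is its support. Each nonnegative vector $b$ with sum $t-1$ gives a clique $\{b+\mathbf 1_i:i\in S\}$. The cliques have equal weights that sum to one.

Set $x_a=a/t$. In the clique $b$, give all variables the label $i$ with probability $b_i/t$. With the remaining probability $1/t$, give each $b+\mathbf 1_i$ the label $i$. This LP solution has value $\delta(S)/t$.

Now take a feasible labeling. If the clique $b$ has the single label $i$, then $b_i\ge1$, and we map $b$ to $b-\mathbf 1_i$. This map is injective. Indeed, if $b-\mathbf 1_i=b'-\mathbf 1_j$ with $i\ne j$, then the variable $b+\mathbf 1_j=b'+\mathbf 1_i$ would have two labels. So at most $\binom{t+k-3}{k-1}$ of the $\binom{t+k-2}{k-1}$ cliques have a single label.

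The remaining fraction is at least $(k-1)/(t+k-2)$, and each such clique has diversity at least $\mathrm{sep}(S)$. As $t\to\infty$, the resulting lower bound on the gap tends to $\sigma$. Lemma 6.4 completes the proof. ∎

## 7 Discussion

The two steps of hierarchical graph cuts behave differently at higher order. The mixture of $r$-HSTs remains a nearly optimal model. By Theorems 5.2 and 6.5, and assuming the Unique Games Conjecture, no other family of hierarchical potentials can improve on it by more than $M^{o(1)}\log H$, for any diversity. Neither part of this factor can be dropped. Tree diversities have $\sigma\le2$ but require $\Lambda(M)^{\Omega(1)}$, and pairwise metrics have $\sigma=1$ but can require $\Omega(\log H)$.

The fusion step does not carry over. It matches the LP for pairs, but is polynomially worse than the LP for large cliques.

Two questions remain open. Our algorithm solves an LP, and we do not know whether a practical method based on minimum cuts attains the same bound. Proposition 4.1 shows that such a method would need more than one independently computed labeling per subtree. In addition, without the Unique Games Conjecture our upper and lower bounds differ by a factor of $\sqrt{\log\log M}$ in the exponent.
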